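# Well-posedness for the lexicographic Monge problem with bounded densities oscillating transversally to the transport rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monge's transport problem with the Euclidean distance cost is made determinate by a second criterion, and thereby becomes a lexicographic problem. It is known to be unstable under weak convergence of the marginals. We locate the obstruction. For uniformly bounded densities on a ball of $\mathbb R^d$ that converge weakly\*, we prove that the whole set of optimal plans converges, provided that the microlocal defect measures of the perturbation give no mass to frequencies orthogonal to the limiting transport rays. Along such sequences the ray-monotone maps converge strongly, and approximate solutions cluster only at solutions for every upper semicontinuous second criterion. The result applies to bounded stationary ergodic media with decaying correlations. In the plane, and for periodic perturbations in any dimension, the condition characterizes the sets of frequencies for which all bounded perturbations are harmless.

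**Keywords:** lexicographic equilibrium problems; well-posedness; Monge problem; transport rays; microlocal defect measures; homogenization

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] has a lexicographic version, in which each criterion is consulted only when the preceding ones are tied [2]. Such a problem is well-posed if approximate solutions for nearby data approach solutions for the reference data. This property is delicate, because a small perturbation can destroy the ties on which the later criteria act.

Anh *et al.* [3] gave sufficient conditions for well-posedness, and Wangkeeree *et al.* [4] extended them to problems with lexicographic equilibrium constraints. The decisive hypothesis in these papers is the lower semicontinuity of the set of ties of the first criterion, called $Z_f$ in [4]. It does not follow from continuity of the data. In a concrete problem, the real question is therefore which perturbations preserve the ties.

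A classical test case is Monge's problem of moving one mass distribution to another with least total distance. It generally has many optimal plans. Minimizing the quadratic cost among them selects the *ray-monotone* map; see [5-9] for the construction of optimal maps and for this selection. Santambrogio [10, Section 3.1] asked whether the selection is stable under weak convergence of the marginals. Gwozdz [11] recently gave a counterexample with oscillating targets. The general theory gives only upper semicontinuity of the set of optimal plans, and continuous selections of *approximately* optimal plans [12]. For the quadratic cost, where no ties have to be broken, De Philippis and Figalli [13] proved second order stability under strong convergence of the densities.

This paper shows that, for uniformly bounded densities on a ball, instability can only come from oscillations in layers that contain the transport rays. Oscillations are described by the defect measures of Tartar [14] and Gérard [15]. If these give no mass to frequencies orthogonal to the limiting rays, then the sets of optimal plans converge in the Hausdorff distance, and the transport densities and ray-monotone maps converge strongly (Theorems 3.7 and 3.8). The densities may be discontinuous and may overlap, and arbitrary errors tending to zero in total variation may be added. In particular, Santambrogio's question has an affirmative answer in bounded ergodic media with decaying correlations (Theorem 4.1). Some condition is needed at every pair of distinct bounded densities (Example 3.9). Ours is necessary and sufficient for classes of perturbations with prescribed frequencies in the plane, and for the class of periodic perturbations in every dimension $d\ge2$ (Theorem 4.2).

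The main difficulty is that the conditional measure on a ray depends on the Hessian of the Kantorovich potential, whereas the potentials are only known to converge uniformly. We first average the oscillations along the perturbed rays, by a frequency splitting familiar from velocity averaging [16]. We then show that mass balance on a ray gives a one-sided elliptic inequality near the point where transport starts. Finally, we obtain convergence of the Hessians by adapting Mooney's proof [17] of Lin's $W^{2,\varepsilon}$ estimate [18]. As in Savin's work [19], ellipticity is needed only for small test functions.

Section 2 states the problem and recalls the tools. Section 3 proves the well-posedness theorem and gives examples on its assumptions. Section 4 treats oscillating media and the converse results.

## 2 Preliminaries

Let $X\subset\mathbb R^d$, $d\ge2$, be a closed ball of diameter $\ell$. Functions on $X$ are extended by zero, and $|E|$ is the Lebesgue measure of $E$. Finite nonnegative measures carry the weak topology, metrized by the bounded Lipschitz distance. Let $\Lambda$ be the set of pairs $\lambda=(\mu,\nu)$ of such measures on $X$ with equal masses. We write $\lambda=(f,g)$ when they have densities $f,g$. Let $\Pi(\lambda)$ be the set of *plans*, that is, measures on $X\times X$ with marginals $\mu,\nu$.

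Put $\Phi_1(\gamma,\gamma')=\int|x-y|\,d(\gamma'-\gamma)$, and let $\Phi_2(\gamma,\gamma',\lambda)$ be a real function. With $\ge_l$ denoting the lexicographic order, consider for $\varepsilon\ge0$ the problem

(LEP$_{\lambda,\varepsilon}$) find $\gamma\in\Pi(\lambda)$ such that
$$\bigl(\Phi_1(\gamma,\gamma'),\ \Phi_2(\gamma,\gamma',\lambda)+\varepsilon\bigr)\ge_l0,\quad\forall\gamma'\in\Pi(\lambda).$$

Let $S(\lambda)$ be the set of minimizers of $\int|x-y|\,d\gamma$ in $\Pi(\lambda)$. The map $S$ has nonempty compact convex values and a closed graph. The problem is equivalent to
$$\gamma\in S(\lambda),\qquad\Phi_2(\gamma,\gamma',\lambda)+\varepsilon\ge0,\quad\forall\gamma'\in S(\lambda).\tag{2.1}$$
Thus the set of ties in [4] is here $S(\lambda)$.

**Definition 2.1** Let $\lambda_n\to\lambda$. A sequence $\{\gamma_n\}$ is *approximating* if $\gamma_n$ solves (LEP$_{\lambda_n,\varepsilon_n}$) for some $\varepsilon_n\to0$. The problem (LEP) is *well-posed along* $\{\lambda_n\}$ if (LEP$_{\lambda,0}$) has a solution and every approximating sequence has a subsequence converging to one.

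For a 1-Lipschitz function $u$ on $X$, define
$$b(x)=\max\{|z-x|:z\in X,\ u(z)-u(x)=|z-x|\},$$
and define $a(x)$ in the same way from $-u$. On $\mathcal T=\{a>0,\ b>0\}$ the gradient $e=\nabla u$ exists and has length one. The *rays* $\{x+te(x):-a(x)<t<b(x)\}$ partition $\mathcal T$. We often omit the argument $x$ in $a,b,e$.

A coupling of two measures $p,q$ on $\mathbb R$ with equal masses is *forward* if it is concentrated on $\{(s,t):s\le t\}$. One exists if and only if the *flux* $p(-\infty,t]-q(-\infty,t]$ is nonnegative. The flux is then the mass carried across $t$.

**Lemma 2.2** [6, 8-10, 20]

(i) *The set $\{a+b>0\}\setminus\mathcal T$ is null. On $\{a\ge\delta,\ b\ge\delta\}$, the functions $u,e$ agree locally with a $C^{1,1}$ function and its gradient. At almost every $x\in\mathcal T$, the approximate differential $A(x)$ of $e$ is symmetric, $Ae=0$, and $I+tA>0$ for $-a<t<b$.*

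(ii) *For fixed $t$, the map $x\mapsto x+te$ is injective and countably Lipschitz on $\mathcal T\cap\{-a<t<b\}$. Its Jacobian is $J(x,t)=\det(I+tA(x))$, and $A(x+te)=A(I+tA)^{-1}$ almost everywhere. For $\varphi\ge0$,*
$$\int_{\mathcal T}\int_{-a}^{b}\varphi(x+te,t)J(x,t)\,dt\,dx=\int_{\mathcal T}\int_{-b(y)}^{a(y)}\varphi(y,t)\,dt\,dy.\tag{2.2}$$
*The conditional Lebesgue measure on the ray through $x$ is proportional to $J(x,t)\,dt$.*

(iii) *Let $\lambda=(f,g)$, and let $u$ be a potential, that is, a 1-Lipschitz maximizer of $\int u(g-f)$. A plan belongs to $S(\lambda)$ if and only if it leaves the mass outside $\mathcal T$ in place and induces on almost every ray a forward coupling of $f(x+te)J\,dt$ and $g(x+te)J\,dt$.*

(iv) *For $\lambda=(f,g)$, the cost $\int|x-y|^2d\gamma$ has a unique minimizer in $S(\lambda)$. It is induced by a Borel map $T:X\to X$, the ray-monotone map, which is the increasing rearrangement on almost every ray.*

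In the setting of (iii), put $h=f-g$ and
$$F(x,t)=\int_{-a}^th(x+se)J(x,s)\,ds,\qquad\sigma(x)=F(x,0),$$
with $\sigma=0$ outside $\mathcal T$. Then $F\ge0$, $F(x,b)=0$ and $F(x,t)=\sigma(x+te)J(x,t)$. The function $\sigma$ is the *transport density*: for every $\gamma\in S(\lambda)$, it is the density of
$$\sigma_\gamma=\int\mathcal H^1|_{[x,y]}\,d\gamma(x,y).$$
Hence $\Omega=\{\sigma>0\}$ and $e|_\Omega$ depend only on $\lambda$, up to null sets. Outside $\Omega$, optimal plans leave the mass in place and $h=0$ almost everywhere. For $x\in\Omega$, let $\Delta(x)=(-\alpha(x),\beta(x))$ be the component of $\{F(x,\cdot)>0\}$ containing $0$.

We shall use four elementary facts.

- Since $J(x,\cdot)$ is log-concave, it is at most one on one side of $0$. Therefore $\sigma\le\ell\|h\|_\infty$.
- On $(-a+\varepsilon,b-\varepsilon)$ we have $J\ge(\varepsilon/\ell)^d$. Therefore
$$\int_{\mathcal T}\int_{(-a+\varepsilon,\,b-\varepsilon)}|\varphi(x+te,t)|\,dt\,dx\le(\ell/\varepsilon)^d\|\varphi\|_{L^1(X\times[-\ell,\ell])}.\tag{2.3}$$
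- If a polynomial of degree at most $d$ is nonnegative on an interval, its maximum there is at most a constant $c_d$ times its mean.
- For $\delta>0$, the function
$$w(x)=\max_{z\in X}\Bigl\{u(z)-\frac{|z-x|^2+\delta^2}{2\delta}\Bigr\}\tag{2.4}$$
satisfies $D^2w\ge-I/\delta$ and equals $u$ on $\{b\ge\delta\}$. By Alexandrov's theorem, at almost every point of this set it has a second order expansion with gradient $e$ and Hessian $A$.

Now let $\varphi_n\rightharpoonup0$ weakly\* in $L^\infty(X)$, and let $\mathcal F$ be the unitary Fourier transform. By [14, 15], along a subsequence there is a nonnegative measure $m$ on $X\times\mathbb S^{d-1}$ such that
$$\int|\mathcal F(\zeta\varphi_n)(\xi)|^2p(\xi/|\xi|)\,d\xi\to\int|\zeta(x)|^2p(\xi)\,dm$$
for all continuous $\zeta,p$. Any such $m$ is a *defect measure* of $\{\varphi_n\}$. Its $x$-marginal has a bounded density. Multiplying $\varphi_n$ by a bounded measurable $q$ multiplies $m$ by $q^2$, and errors tending to zero in $L^2$ do not affect $m$.

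**Definition 2.3** A sequence $\lambda_n=(\mu_n,\nu_n)$ in $\Lambda$ *converges boundedly* to $\lambda=(f,g)$ if there are uniformly bounded $f_n,g_n\ge0$, converging weakly\* to $f,g$, with
$$\|\mu_n-f_n\,dx\|_{TV}+\|\nu_n-g_n\,dx\|_{TV}\to0.$$
It *converges transversally* if, in addition, every defect measure of $\{f_n-f\}$ and of $\{g_n-g\}$ vanishes on
$$N(\lambda)=\{(x,\xi):x\in\Omega,\ \xi\cdot e(x)=0\}.$$

This condition involves the rays of the reference problem only.

## 3 Lexicographic equilibrium problems over transport plans (LEP)

Until Theorem 3.7, assume that $\lambda_n=(f_n,g_n)$ is uniformly bounded and converges transversally to $\lambda=(f,g)$. Passing to a subsequence, assume also that the defect measures exist along the whole sequence, and that potentials $u_n$ converge uniformly to a potential $u$. Objects associated with $u_n$ carry the index $n$. Put $\mathcal T_n^\delta=\mathcal T_n\cap\{a_n+b_n\ge\delta\}$.

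Uniform convergence gives $\limsup a_n\le a$ and $\limsup b_n\le b$. Almost every $x$ that lies in infinitely many $\mathcal T_n^\delta$ lies in $\mathcal T$, and $e_n(x)\to e(x)$ along those indices. Consequently, if $\varphi_n$ is uniformly bounded and $\varphi_n\to\varphi$ in $L^1(X\times[-\ell,\ell])$, then
$$\int_{\mathcal T\cap\mathcal T_n^\delta}\int_{-a_n}^{b_n}|\varphi_n(x+te_n,t)-\varphi(x+te,t)|\,dt\,dx\to0.\tag{3.1}$$
Indeed, discarding the ends of both rays costs $O(\varepsilon)$, and (2.3) then reduces the claim to a fixed continuous function.

The functions $\sigma_n$ are uniformly bounded, and $\sigma_\gamma$ is weakly continuous in $\gamma$. Hence $\sigma_n\rightharpoonup\sigma$ weakly\*, and
$$\sigma_n1_{X\setminus\Omega}\to0\quad\text{in }L^1.\tag{3.2}$$

**Lemma 3.1** *After passing to a subsequence, almost every $x$ has the following property. Along any further subsequence with $a_n(x)\to a'>0$ and $b_n(x)\to b'>0$:*

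(i) *$f_n(x+te_n)\rightharpoonup f(x+te)$ and $g_n(x+te_n)\rightharpoonup g(x+te)$ weakly\* on $\{t\in(-a',b'):x+te\in\Omega\}$;*

(ii) *$h_n(x+te_n)$ and $h(x+te_n)$ both converge weakly\* to $h(x+te)$ on $(-a',b')$.*

*Proof* *Step* I. Let $\varphi_n$ be $f_n-f$ or $g_n-g$, with defect measure $m$. We claim that for every $\eta>0$ there are smooth $\psi_n\to0$ in $L^2$ such that, for all $\delta>0$,
$$\limsup_n\int_{\mathcal T_n^\delta}|1_\Omega\varphi_n-e_n\cdot\nabla\psi_n|\le\eta.\tag{3.3}$$

By transversality, $\omega(\theta)=m\{x\in\Omega,\ |\xi\cdot e|\le3\theta\}$ tends to zero with $\theta$. Fix a small $\theta$. Choose finitely many disjoint open cubes $Q_i$, unit vectors $v_i$, and $\zeta_i\in C_c^\infty(Q_i;[0,1])$ such that $\tilde e=\sum v_i1_{Q_i}$ satisfies
$$\|\tilde e-e1_\Omega\|_2+\Bigl\|\sum\zeta_i^2-1_\Omega\Bigr\|_2\le\theta^2.$$
Let $p_i:\mathbb S^{d-1}\to[0,1]$ be continuous and even, equal to zero where $|\xi\cdot v_i|\le\theta$ and to one where $|\xi\cdot v_i|\ge2\theta$. Define
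$$\mathcal F\psi_n^i=1_{\{|\xi|\ge1\}}\frac{p_i(\xi/|\xi|)}{\sqrt{-1}\,\xi\cdot v_i}\mathcal F(\zeta_i\varphi_n),\qquad r_n^i=\zeta_i\varphi_n-v_i\cdot\nabla\psi_n^i.$$
Then $\|\nabla\psi_n^i\|_2\le\|\zeta_i\varphi_n\|_2/\theta$. Also $\psi_n^i\to0$ in $L^2$, because $\mathcal F(\zeta_i\varphi_n)\to0$ locally in $L^2$. By Chebyshev's inequality,
$$\limsup_n\sum_i\|r_n^i\|_2^2\le m\Bigl\{x\in\bigcup Q_i,\ |\xi\cdot\tilde e|\le2\theta\Bigr\}\le\omega(\theta)+C\theta^2.$$

For $\psi_n=\sum\zeta_i\psi_n^i$ we have
$$\sum\zeta_i^2\varphi_n=\tilde e\cdot\nabla\psi_n+\sum\zeta_ir_n^i+o(1)\quad\text{in }L^2,\qquad\limsup\|\nabla\psi_n\|_2\le C/\theta.$$
On $\mathcal T_n^\delta\cap\bigcup Q_i$, the $L^2$ norm of $\tilde e-e_n$ is at most $2\theta^2+o(1)$. Thus the left side of (3.3) is at most $C(\theta+\omega(\theta)^{1/2})$. Mollifying $\psi_n$ proves the claim.

*Step* II. Let $p$ be a polynomial, and consider
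$$\int_{-a_n}^{b_n}(1_\Omega\varphi_n)(x+te_n)\,p(t)\,dt.\tag{3.4}$$
At a cost $O(\varepsilon)$, insert a $(1/\varepsilon)$-Lipschitz cutoff supported in $[-a_n+\varepsilon,b_n-\varepsilon]$. Replace $1_\Omega\varphi_n$ by $e_n\cdot\nabla\psi_n$ and integrate by parts in $t$. By (2.3) and (3.3), the $L^1(\mathcal T_n^\delta)$ norm of (3.4) is at most $C\varepsilon+C_\varepsilon\eta+o(1)$. It therefore tends to zero.

Apply (3.1) to $1_\Omega$, $1_\Omega f$, $1_\Omega g$ and $\sigma_n1_{X\setminus\Omega}$. Choose a subsequence along which all these convergences hold for almost every $x$, for all rational $\delta$ and all monomials $p$. This gives (i), and the assertion about $h(x+te_n)$.

*Step* III. It remains to treat $h_n$ on $O=\{t\in(-a',b'):x+te\notin\Omega\}$. The matrices $A_n(x)$ are bounded, since $a',b'>0$. We may suppose that $A_n(x)\to A'$, that $h_n(x+te_n)\rightharpoonup h'$, and that the equi-Lipschitz functions $F_n(x,\cdot)$ converge. Their limit has derivative $h'\det(I+tA')$. By (3.2) and Step II, the limit vanishes almost everywhere on $O$, and so does its derivative. Thus $h'=0=h(x+te)$ on $O$. □

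Write $h^x(t)=h(x+te)1_{(0,b(x))}(t)$. Let $H_\delta$ be the set of $x\in\Omega$ with $h(x)>0$, $b(x)\ge\delta$ and
$$\int_0^s|h^x(t)-h(x)|\,dt\le\frac{s\,h(x)}{2c_d}\quad\text{for all }s\le\delta.$$
By Lebesgue's theorem on the rays, these sets exhaust $\{h>0\}$ up to a null set.

**Lemma 3.2** *For every $\delta>0$, we have $|H_\delta\cap\{b_n<\delta\}|\to0$, and*
$$\Bigl(\int_0^{b_n}h^x(t)J_n(x,t)\,dt\Bigr)^+\to0\quad\text{in measure on }H_\delta.$$

*Proof* We first show that
$$\lim_{\varepsilon\to0}\limsup_n\bigl|\{h\ne0,\ \min(a_n,b_n)<\varepsilon\}\bigr|=0.\tag{3.5}$$
Let $\rho>0$. The bound for polynomials gives
$$|\mathcal T_n^\rho\cap\{\min(a_n,b_n)<\varepsilon\}|\le C\varepsilon/\rho.\tag{3.6}$$
Let $\zeta$ be Lipschitz. In $\int_{\mathcal T_n^\rho}(h_n-h)\zeta$, replace the integrand by its conditional mean on the ray through $x$. These means are bounded. By Lemma 3.1(ii), for almost every $x$ they tend to zero along the indices with $\min(a_n,b_n)\ge\varepsilon$. Together with (3.6), this shows that the integral tends to zero.

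An optimal plan preserves $X\setminus\mathcal T_n^\rho$ and moves its mass by at most $\rho$. Since $h_n\rightharpoonup h$, it follows that
$$\limsup_n\Bigl|\int_{X\setminus\mathcal T_n^\rho}h\zeta\Bigr|=\limsup_n\Bigl|\int_{X\setminus\mathcal T_n^\rho}h_n\zeta\Bigr|\le C\rho\operatorname{Lip}\zeta.$$
Take $\zeta$ close to $\operatorname{sign}h$ in $L^1$, then $\rho$ small, and use (3.6). This proves (3.5).

By Lemma 3.1(ii), for almost every $x$, every cluster point $(a',b',A')$ of $(a_n,b_n,A_n)(x)$ with $a',b'>0$ satisfies
$$\int_0^{b'}h^x(t)\det(I+tA')\,dt\le0,$$
because the corresponding integrals for $h_n$ equal $-\sigma_n(x)$. If $x\in H_\delta$ and $b'\le\delta$, the bound for polynomials makes this integral positive. Both assertions now follow from (3.5). □

The next lemma concerns a single ray and supplies the ellipticity. It is essential that $K$ does not depend on $\eta$ and $k$.

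**Lemma 3.3** *Let $a,b>0$, and let $A$ be a singular symmetric matrix with $I+tA>0$ on $(-a,b)$. Put $J(t)=\det(I+tA)$ and $P_t=(I+tA)^{-1}$. Let $h$ be bounded, and suppose that $F(t)=\int_{-a}^thJ$ is nonnegative, $F(b)=0$ and $F(0)>0$. Let $(-\alpha,\beta)$ be the component of $\{F>0\}$ containing $0$.*

*There is $K$ such that, for every small $\eta>0$ and every $k\in\mathbb N$, there are $\kappa>0$ and a set of positive measure of points $t_0\in(-\alpha,-\alpha+\eta)$ with the following properties, where $P=P_{t_0}$.*

(i) *$h(t_0)>0$ and $\kappa\le\kappa\|P\|\le\eta$.*

(ii) *Let $2^{-k}\kappa\le s\le\kappa$, let $R\le sI$ be symmetric, and put $A'=AP+PRP$. If $t_1\in(t_0,b]$ satisfies*
$$I+(t_1-t_0)A'\ge0,\qquad\int_{t_0}^{t_1}h(t)\det\bigl(I+(t-t_0)A'\bigr)\,dt\le0,$$
*then $t_1>\beta-\eta$ and $R\ge-KsI$.*

*Proof* Constants $c,C>0$ depend only on $A,a,b,h$. Assume $\eta<\min\{1,\alpha/2,\beta,1/(2a)\}$. Put $p_s(t)=\det(I+t(A+sI))$, so that $|p_s-J|\le Cs$ on $[-a,b]$ for $0<s\le1$.

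*Step* I: *choice of $\kappa$ and $t_0$.* On $(-\alpha,0]$ the norm $\|P_t\|$ is nonincreasing and at least one. Moreover, $F(t)\|P_t\|\to0$ as $t\downarrow-\alpha$. This is clear if $I-\alpha A$ is invertible. Otherwise $\alpha=a$ and $J(t)=O(a+t)$, so that $F(t)=O((a+t)^2)$, while $\|P_t\|\le a/(a+t)$.

For $t'\in(-\alpha,0)$, put
$$\kappa=\bigl(F(t')/\|P_{t'}\|\bigr)^{1/2},\qquad G(t)=\int_{t'}^thp_\kappa.$$
As $t'\downarrow-\alpha$, we have $\kappa\|P_{t'}\|=F(t')/\kappa\to0$. Also $|G(t)-F(t)+F(t')|\le C\kappa(t-t')$ for $t\ge t'$.

Fix a small $\varepsilon<\eta$. For $t'$ close to $-\alpha$, we have $G>F(t')$ on $[-\alpha+\varepsilon,\beta-\eta]$. For each level in $(0,F(t'))$, let $t_0$ be the last point of $[t',\beta-\eta]$ at which $G$ takes that value. Then $t_0<-\alpha+\varepsilon$, and
$$G>G(t_0)\text{ on }(t_0,\beta-\eta],\qquad F(t_0)\le2F(t')+C\kappa\varepsilon\le2^{-k}\kappa,\tag{3.7}$$
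provided first $\varepsilon$ and then $t'+\alpha$ are small enough.

The Lipschitz function $G$ maps the set of these $t_0$ onto an interval, and $G'(t_0)\ge0$ where the derivative exists. Hence $G'(t_0)=h(t_0)p_\kappa(t_0)>0$ on a subset of positive measure. Taking $\kappa\|P_{t'}\|\le\eta$ ensures that $I+t(A+sI)>0$ on $[t_0,b]$ for $0<s\le\kappa$. This gives (i).

*Step* II: *comparison.* Under the hypotheses of (ii), put
$$\bar A=(A+sI)\bigl(I+t_0(A+sI)\bigr)^{-1}=AP+sP^2(I+t_0sP)^{-1}\ge AP+sP^2.$$
With $\tau=t-t_0$, we have $p_s(t)=p_s(t_0)\det(I+\tau\bar A)$ and
$$P(I+\tau\bar A)^{-1}=(I+t_0sP)\bigl(I+t(A+sI)\bigr)^{-1}\ge cI.$$
Let $q(t)=\det(I+\tau A')/p_s(t)$. The function $Y\mapsto\operatorname{tr}Y(I+\tau Y)^{-1}$ is concave where $I+\tau Y>0$. Therefore, on $[t_0,t_1)$,
$$(\log q)'\le\operatorname{tr}\bigl[(I+\tau\bar A)^{-2}(A'-\bar A)\bigr]\le-c\operatorname{tr}(sI-R).\tag{3.8}$$
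In particular, $q$ is nonincreasing. With $F_s(t)=\int_{t_0}^thp_s$, integration by parts turns the integral hypothesis into
$$q(t_1)F_s(t_1)+\int_{t_0}^{t_1}F_s\,|q'|\,dt\le0.\tag{3.9}$$

*Step* III: *conclusion.* Since $R\le\kappa I$, we may first use (3.9) with $\kappa$ in place of $s$. By (3.7), $F_\kappa>0$ on $(t_0,\beta-\eta]$. Hence $t_1>\beta-\eta>0$.

Return to the given $s$. The quotient $p_s/p_\kappa$ is positive and nonincreasing, so integration by parts gives $F_s>0$ on $(t_0,\beta-\eta]$. By (3.7), also $F_s\ge F-Cs$ on $[t_0,b]$. Thus $F_s\ge-Cs$ there, and $F_s\ge c$ on $[-\alpha/2,0]$ if $\kappa$ was chosen small. Now (3.9) yields
$$c\bigl(q(-\alpha/2)-q(0)\bigr)\le Cs\,q(0).$$
Since $q(0)>0$, (3.8) gives $\operatorname{tr}(sI-R)\le Ks$. As $sI-R\ge0$, this implies $R\ge-KsI$. □

The following lemma adapts the argument of [17, Lemma 3.3]. We write $B_r$ for the open ball of radius $r$ about the origin.

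**Lemma 3.4** *Let $v_j\in C(\bar B_2)$ tend uniformly to zero, with $v_j+L|z|^2/2$ convex for a fixed $L$. Let $|Y_j|\to0$. Suppose that for $s=\kappa,\kappa/2,\dots,2^{-k}\kappa$ and almost every $z\in B_2\setminus Y_j$,*
$$D^2v_j(z)\le sI\quad\Longrightarrow\quad D^2v_j(z)\ge-KsI.$$
*Then, with $\theta=(2+2K)^{-d}$,*
$$\liminf_j|\{z\in B_1:D^2v_j\le\kappa I\}|\ge\bigl(1-(1-\theta)^k\bigr)|B_1|.$$

*Proof* Let $\Gamma_j(s)$ be the set of points of $B_2$ at which $v_j$ is touched by a quadratic polynomial with Hessian $sI$ lying above $v_j$ on $\bar B_2$. These sets increase with $s$. On $\Gamma_j(s)\cap B_{3/2}$, the two-sided quadratic bounds show that $\nabla v_j$ exists and is Lipschitz. Arguing along subsequences, assume that $m(s)=\lim|B_1\setminus\Gamma_j(s)|$ exists for the listed values of $s$.

Fix such an $s\le\kappa/2$, and let $V_j$ be the infimum of all quadratic polynomials with Hessian $sI$ lying above $v_j$. Then $v_j\le V_j\le\|v_j\|_\infty$ and $D^2V_j\le sI$. Hence $\nabla V_j\to0$ uniformly on $B_1$, wherever it exists. At differentiability points, the map $\xi(z)=z-\nabla V_j(z)/(2s)$ satisfies
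$$|\xi(z)-\xi(z')|\ge|z-z'|/2.$$

For such a point $z\in B_1\setminus\Gamma_j(s)$, let $y$ maximize $v_j(y)-s|y-\xi(z)|^2$. Then $y\in\Gamma_j(2s)\cap B_{1+o(1)}$, and $\xi(z)=y-\nabla v_j(y)/(2s)$. If $y$ belonged to $\Gamma_j(s)$, we would have $\nabla V_j(y)=\nabla v_j(y)$. This would give $\xi(y)=\xi(z)$ and $y=z$, a contradiction.

Apply the area formula to $y\mapsto y-\nabla v_j(y)/(2s)$ on $(\Gamma_j(2s)\setminus\Gamma_j(s))\cap B_{1+o(1)}$. Its Jacobian is at most $(1+K)^d$ outside $Y_j$, and is uniformly bounded on $Y_j$. We obtain
$$2^{-d}m(s)\le(1+K)^d\bigl(m(s)-m(2s)\bigr).$$
Thus $m(2s)\le(1-\theta)m(s)$. Iterate $k$ times, and note that $D^2v_j\le\kappa I$ almost everywhere on $\Gamma_j(\kappa)$. □

**Proposition 3.5** *In measure on $\Omega$,*
$$A_n\to A,\qquad(\alpha-a_n)^+\to0,\qquad(\beta-b_n)^+\to0.$$

*Proof* Fix $\varepsilon>0$. Let $E_n$ be the set of points of $\Omega$ that lie outside $\mathcal T_n$, or at which one of the three errors exceeds $\varepsilon$. Suppose that $1_{E_n}\rightharpoonup\vartheta$ weakly\* along a subsequence. It suffices to prove $\vartheta=0$.

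*Step* I: *choice of a ray.* Call $x\in\Omega$ regular if it is a density point of $\Omega$, a Lebesgue point of $\vartheta$, and a point of approximate continuity of $A,\alpha,\beta,b$ and of $x\mapsto h^x\in L^1(0,\ell)$. If $h(x)>0$, require also that, for some rational $\delta$, the point $x$ lies in $H_\delta$ and is a density point of it, and that (2.4) has the stated expansion at $x$.

Almost every point of $\Omega$ is regular. By (2.2), almost every $y_0\in\Omega$ is regular and has the property that, for almost every $t\in\Delta(y_0)$, the point $y_0+te$ is regular and $A(y_0+te)=A(y_0)(I+tA(y_0))^{-1}$.

Fix such a $y_0$, and let $e,A,\alpha,\beta$ now denote values at $y_0$. Apply Lemma 3.3 to its ray. For given $\eta,k$, choose $t_0$ so that $x_0=y_0+t_0e$ is regular, and take the corresponding $\delta$.

*Step* II: *rescaling.* For $z\in\bar B_2$, put $x=x_0+rP^{-1}z$ and
$$v_{n,r}(z)=r^{-2}\Bigl[w_n(x)-w(x_0)-e\cdot(x-x_0)-\tfrac12(x-x_0)\cdot AP(x-x_0)\Bigr].$$
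These functions are semiconvex uniformly in $n,r$. For almost every $z$ with $b_n(x)\ge\delta$,
$$e_n(x)=e+rAz+rP\nabla v_{n,r}(z),\qquad A_n(x)=AP+P\,D^2v_{n,r}(z)\,P.\tag{3.10}$$

Let first $n\to\infty$ and then $r\to0$. Regularity and Lemma 3.2 give a diagonal sequence $(n_j,r_j)$ and sets $Y_j\subset B_2$ with $|Y_j|\to0$ such that:

- $v_j=v_{n_j,r_j}\to0$ uniformly;
- the proportion of $E_{n_j}$ in $y_0+B_{r_j}$ tends to $\vartheta(y_0)$;
- for $z\notin Y_j$ and $n=n_j$, we have $x\in\mathcal T_n$ and
$$\delta\le b_n(x)\le b(x_0)+\tfrac1j,\qquad\|h^x-h^{x_0}\|_1\le\tfrac1j,\qquad\int_0^{b_n(x)}h^xJ_n(x,\cdot)\le\tfrac1j.$$

For large $j$, almost every $z\notin Y_j$ and $s=\kappa,\dots,2^{-k}\kappa$, we claim that
$$D^2v_j(z)\le sI\quad\Longrightarrow\quad D^2v_j(z)\ge-(K+1)sI\ \text{ and }\ t_0+b_n(x)>\beta-\eta.\tag{3.11}$$
Otherwise choose violating points along a subsequence, with one fixed $s$. Their Hessians are bounded, by semiconvexity. A cluster point $(R,t_1)$ of $(D^2v_j(z),t_0+b_n(x))$ then contradicts Lemma 3.3(ii).

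By Lemma 3.4, the sets $G_j=\{z\in B_1\setminus Y_j:D^2v_j\le\kappa I\}$ occupy asymptotically at least the proportion $1-(1-\theta)^k$ of $B_1$, where $\theta=(4+2K)^{-d}$. On $G_j$, the matrix $R=D^2v_j$ satisfies $\|R\|\le(K+1)\kappa$. Hence $\|t_0PR\|\le\eta':=\ell(K+1)\eta$. Take $\eta$ so small that $\eta'<1/2$.

*Step* III: *return along the rays.* For $z\in G_j$, move forward to $y=x-t_0e_n(x)$. By (3.10),
$$y=y_0+r_j\bigl(z-t_0P\nabla v_j(z)\bigr).$$
Semiconvexity gives $\nabla v_j\to0$ uniformly on $G_j$. By (3.11) and Lemma 2.2(ii), the map $z\mapsto(y-y_0)/r_j$ is injective, and its Jacobian is $\det(I-t_0PR)\ge(1-\eta')^d$. At almost every image point,
$$a_n(y)>\alpha-\eta,\qquad b_n(y)>\beta-\eta,\qquad A_n(y)-A=(I-t_0RP)^{-1}R.$$
The last matrix has norm at most $2(K+1)\eta$. For small $\eta$, approximate continuity at $y_0$ therefore shows that the image avoids $E_{n_j}$ up to a set of measure $o(r_j^d)$. Thus
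$$1-\vartheta(y_0)\ge(1-\eta')^d\bigl(1-(1-\theta)^k\bigr).$$
Letting $k\to\infty$ and $\eta\to0$ gives $\vartheta(y_0)=0$. □

We also need the following stability property on a line.

**Lemma 3.6** *Let $(p_n,q_n)$ be pairs of measures on a compact interval $\Delta$ that admit forward couplings and converge weakly to $(p,q)$. Suppose that $p,q$ have bounded densities and that their flux $F$ is positive in the interior of $\Delta$. Then every forward coupling $\pi$ of $p,q$ is a limit of forward couplings of $p_n,q_n$.*

*Proof* The fluxes $F_n$ converge uniformly to $F$. Given $\varepsilon>0$, choose a compact interval $\Delta'$ in the interior of $\Delta$ such that $\pi$ has mass at most $\varepsilon$ outside $\Delta'\times\Delta'$. Put $F_0=\min_{\Delta'}F$.

Restrict $\pi$ to $\Delta'\times\Delta'$. Replace its diagonal part, of density $r(t)$, by the image of $\min\{r(t),r(t+\tau)\}\,dt$ under $t\mapsto(t,t+\tau)$. Then multiply the whole measure by $1-\varepsilon$. For small $\tau>0$, the result has no diagonal mass, marginals at most $(1-\varepsilon)p$ and $(1-\varepsilon)q$, and flux at most $F-\varepsilon F_0/2$ on $\Delta'$.

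Cut $\Delta'$ into short intervals and discard the diagonal blocks. In each other block, redistribute the mass as a multiple of the product of the restrictions of $p_n$ and $q_n$. For a fine partition and large $n$, this forward measure is within $C\varepsilon$ of $\pi$, its marginals are at most $p_n,q_n$, and its flux is at most $F_n$. The remaining marginals have mass $O(\varepsilon)$ and nonnegative flux. Adding a forward coupling of them completes the proof. □

**Theorem 3.7** *If $\lambda_n$ converges transversally to $\lambda=(f,g)$, in the sense of Definition 2.3, then:*

(i) *$S(\lambda_n)\to S(\lambda)$ in the Hausdorff distance;*

(ii) *$\|\sigma_{\gamma_n}-\sigma\,dx\|_{TV}\to0$ for all choices of $\gamma_n\in S(\lambda_n)$.*

*Proof* *Step* I: *reduction.* Given $\gamma_n\in S(\lambda_n)$, put
$$\gamma_n'=\frac{d(\mu_n\wedge f_n\,dx)}{d\mu_n}(x)\,\frac{d(\nu_n\wedge g_n\,dx)}{d\nu_n}(y)\,\gamma_n.$$
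The mass of $\gamma_n-\gamma_n'$ tends to zero. The marginals $\lambda_n'$ of $\gamma_n'$ have uniformly bounded densities and converge transversally to $\lambda$. Restrictions of optimal plans are optimal, so $S(\lambda_n')+(\gamma_n-\gamma_n')\subset S(\lambda_n)$.

Since $S$ has a closed graph, it suffices to treat $\lambda_n'$. We may also pass freely to subsequences. We therefore adopt the standing assumptions of this section, and suppose that the convergences in Proposition 3.5 hold almost everywhere.

*Step* II: *transport densities.* For almost every $x\in\Omega$ and $-\alpha<t<0$, Lemma 3.1 and Proposition 3.5 give
$$\liminf\sigma_n(x)\ge\lim\int_t^0h_n(x+se_n)J_n(x,s)\,ds=\sigma(x)-F(x,t).$$
Letting $t\downarrow-\alpha$ yields $\liminf\sigma_n\ge\sigma$. Since $\int\sigma_n\to\int\sigma$, we obtain (ii). We may now assume that $\sigma_n\to\sigma$ almost everywhere.

*Step* III: *comparison on a ray.* Fix a continuous cost $c\ge0$ on $X\times X$ and a plan $\gamma\in S(\lambda)$. Let $\gamma_n$ now minimize $\int c$ over $S(\lambda_n)$, and assume that $\gamma_n\to\gamma_\infty\in S(\lambda)$. Denote by $k_n,k_\infty,k$ the densities of the first marginals of $c\gamma_n,c\gamma_\infty,c\gamma$. Then $k_n\rightharpoonup k_\infty$ weakly\*, and $k_\infty=k=c(x,x)f$ outside $\Omega$. We shall prove
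$$\int_\Omega k_\infty\le\int_\Omega k.\tag{3.12}$$

By Lemma 2.2(iii) and measurable selection, the conditional plan of $\gamma_n$ on almost every ray minimizes $c$ among the forward couplings of its marginals. The same holds for its restrictions.

For almost every $x\in\Omega$, write the conditional plan through $x$ in the coordinate $t$, with marginals $f_n(x+te_n)J_n\,dt$ and $g_n(x+te_n)J_n\,dt$. On $\Delta(x)$, these converge weakly to $f(x+te)J\,dt$ and $g(x+te)J\,dt$. By Step II, the flux converges uniformly there to $F(x,\cdot)$, so the mass entering or leaving $\Delta(x)$ tends to zero. Lemma 3.6, applied to the marginals of the restriction to $\Delta(x)^2$, now gives
$$\limsup_n\int_{\Delta(x)\cap(-a_n,b_n)}k_n(x+te_n)J_n\,dt\le\int_{\Delta(x)}k(x+te)J\,dt.\tag{3.13}$$

*Step* IV: *integration.* Put $Z(x)=\int_{\Delta(x)}J(x,t)\,dt$. Let $\Omega'\subset\Omega$ be a set on which $A$ and $1/Z$ are bounded, and define
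$$\psi(x,t)=\frac{1_{\Omega'}(x)1_{\Delta(x)}(t)}{Z(x)},\qquad\psi_n=\psi\,1_{\mathcal T_n\cap\{\|A_n-A\|\le1\}}(x).$$
Integrate (3.13) with these weights. The integrands are uniformly bounded, so Fatou's lemma and (2.2) give
$$\limsup\int k_n\Psi_n\le\int_\Omega k\Psi,\qquad\Psi_n(y)=\int_{-a_n}^{b_n}\psi_n(y+te_n,-t)\,dt,$$
where $\Psi$ is defined likewise from $\psi$. By (3.1) and Proposition 3.5, $\Psi_n\to\Psi$ in $L^1(\Omega)$. Hence $\int_\Omega k_\infty\Psi\le\int_\Omega k\Psi$.

Since $Z(y+te)=Z(y)/J(y,t)$ for $t\in\Delta(y)$,
$$\Psi(y)=\frac1{Z(y)}\int_{\Delta(y)}1_{\Omega'}(y+te)J(y,t)\,dt.$$
This increases to one as $\Omega'\uparrow\Omega$, which proves (3.12).

It follows that $\min_{S(\lambda_n)}\int c\to\min_{S(\lambda)}\int c$ for every continuous $c$. Any Hausdorff cluster point of $S(\lambda_n)$ is thus a compact convex set with the same support function as $S(\lambda)$. This proves (i). □

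**Theorem 3.8** *Let $\lambda_n$ converge transversally to $\lambda=(f,g)$.*

(i) *If $\Phi_2$ is jointly upper semicontinuous, every approximating sequence has a subsequence converging to a solution of* (LEP$_{\lambda,0}$). *Thus* (LEP) *is well-posed along $\{\lambda_n\}$ whenever* (LEP$_{\lambda,0}$) *is solvable.*

(ii) *If $\Phi_2=\int|x-y|^2d(\gamma'-\gamma)$, every approximating sequence satisfies $\int|y-T(x)|\,d\gamma_n\to0$. In particular, when $\mu_n,\nu_n$ are absolutely continuous, their ray-monotone maps satisfy*
$$\int|T_n-T|^q\,d\mu_n\to0\qquad(1\le q<\infty).$$

*Proof* By compactness, let a subsequence of $\gamma_n$ converge to $\gamma\in S(\lambda)$. For $\gamma'\in S(\lambda)$, Theorem 3.7 supplies $\gamma_n'\in S(\lambda_n)$ converging to $\gamma'$. Passing to the limit in (2.1) proves (i).

In (ii), uniqueness gives $\gamma_n\to(\mathrm{id},T)_\#(f\,dx)$. Approximate $T$ in $L^1(X)$ by continuous maps. Since $\mu_n\le C\,dx$ up to a measure of vanishing mass, the assertion follows. □

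The next two examples concern the hypotheses of these theorems. The first uses oscillations from ray to ray, as does the counterexample in [11].

**Example 3.9** (Transversality cannot be dropped at any pair of distinct bounded densities) Let $E\subset\Omega\cap\{f>0\}$ have positive measure. Suppose that $\zeta\in C^1$, that $\nabla\zeta\ne0$ on $E$, and that $\zeta|_E$ is constant on each ray.

Every set of positive measure in $\Omega\cap\{f>0\}$ contains such an $E$, with $\nabla\zeta\perp e$. Indeed, on a small piece where $a,b\ge\delta$, take one coordinate of the intersection of the ray with a nearby transversal hyperplane. This function is Lipschitz. Its approximate gradient is nonzero and orthogonal to $e$, since $I+tA>0$ and $Ae=0$. It agrees with a $C^1$ function on a subset of positive measure.

Shrink $E$ so that $a,b,\sigma,f\ge\delta$ on it and its diameter $\varepsilon$ is sufficiently small. Let $p=(u-\bar u)1_E$, where $\bar u$ is the conditional mean of $u$ on the intersection of $E$ with the ray. Put
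$$f_n=f+p\cos(2\pi n\zeta),\qquad g_n=g.$$
Then $f_n\ge f/2$ and $f_n\rightharpoonup f$. The defect measure is concentrated on $\{(x,\pm\nabla\zeta/|\nabla\zeta|):x\in E\}$, by the localization principle of [14].

For $x\in E$, the primitive $Q(x,t)=\int_{-a}^tp(x+se)J\,ds$ vanishes for $|t|\ge\varepsilon$ and is $O(\varepsilon^2)$. Meanwhile $F(x,t)\ge\delta/2$ for $|t|\le\varepsilon$. The perturbed flux is therefore nonnegative, and $u$ remains a potential. The monotone maps satisfy
$$\int_{|T(x)-x|}^{|T_n(x)-x|}g(x+te)J\,dt=Q(x,0)\cos(2\pi n\zeta(x)).$$
Here $Q(x,0)<0$ for almost every $x\in E$, and $\cos^2(2\pi n\zeta)\rightharpoonup1/2$ on $E$. Hence $T_n$ does not converge to $T$ in measure on $E$. By the proof of Theorem 3.8, the ray-monotone plans do not converge to the ray-monotone plan, and $S(\lambda_n)\not\to S(\lambda)$. Exchanging the marginals gives the same conclusion for $E\subset\Omega\cap\{g>0\}$.

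**Example 3.10** (Absolute continuity of the limit cannot be dropped, even for convergence in total variation) Let $\varrho$ be the natural atomless probability on $\mathcal C=\{\sum_{i\ge1}\epsilon_i4^{-i}:\epsilon_i\in\{0,1\}\}$, with mean $\bar s$. Put $\varrho_n=(1+(s-\bar s)/n)\varrho$. In the plane, take
$$\mu_n=\mu=(\delta_0+\delta_1)\otimes\varrho,\qquad\nu=(\delta_2+\delta_3)\otimes\varrho,\qquad\nu_n=(\delta_2+\delta_3)\otimes\varrho_n.$$
Then $S(\mu,\nu)$ contains distinct horizontal plans. We show that $S(\mu,\nu_n)$ is a singleton.

Consider the segments from sources to targets on which a fixed potential has slope one. Segments on different lines can meet only at common endpoints. A point with two such lines determines an open interval on $\{x_1=3/2\}$, and different points of one vertical line give disjoint intervals. Thus, apart from countably many points, each source or target uses only one line.

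A nonhorizontal line cannot use all four copies of $\mathcal C$, because $\mathcal C$ contains no nontrivial three-term arithmetic progression. A horizontal line using all four cannot be crossed. Its height $s$ then satisfies $\varrho_n(-\infty,s)=\varrho(-\infty,s)$, so $s$ is the minimum or the maximum of $\mathcal C$. Almost every line therefore has only one source or only one target, and this determines the plan.

## 4 The lexicographic Monge problem in oscillating media

Fix bounded densities $\lambda=(f,g)$ with positive mass. Below, $c_n\to1$ is the constant that makes the two perturbed masses equal.

**Theorem 4.1** *Let $\lambda_n=(f\chi_n,c_ng\chi_n')$. The conclusions of Theorems 3.7 and 3.8 hold in each of the following cases.*

(i) *Almost surely, if $\chi_n(x)=\chi(nx)$ and $\chi_n'(x)=\chi'(nx)$, where $\chi,\chi'$ are bounded, nonnegative, measurable, stationary ergodic random fields with mean one and covariances tending to zero at infinity. The exceptional event does not depend on $\lambda$.*

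(ii) *For almost every rigid motion $U$, if $\chi_n=\rho_n\circ U$ and $\chi_n'=\rho_n'\circ U$, where $\rho_n,\rho_n'\ge0$ converge weakly\* to one in $L^\infty(\mathbb R^d)$, and $\rho_n-1$ and $\rho_n'-1$ have defect measures along the whole sequence on every ball. The last condition can always be arranged by passing to a subsequence.*

*Proof* (i) Let $\varpi$ be the spectral measure of $\chi-1$. For a unit vector $v$, the mass $\varpi(v^\perp)$ is the limiting mean of the covariance along $\mathbb Rv$, and so it is zero.

Let $k$ be a Schwartz kernel whose Fourier multiplier $\hat k$ has compact support away from the origin. By the ergodic theorem, almost surely
$$|k*\chi|^2(nx)\rightharpoonup\int|\hat k|^2d\varpi,\qquad|\chi-1-k*\chi|^2(nx)\rightharpoonup\int|1-\hat k|^2d\varpi.$$
Using countably many kernels, we find that the defect measure of $\chi(nx)-1$ is almost surely $dx\otimes\varpi_*$, where $\varpi_*$ is the radial projection of $\varpi$. It vanishes on $N(\lambda)$ by Fubini's theorem. The same holds for $\chi'$.

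(ii) Rigid motions carry defect measures to defect measures. For each $(y,\xi)$, the image of Haar measure under $U\mapsto U^{-1}(y,\xi)$ is a multiple of the product of Lebesgue and surface measure. The set $N(\lambda)$ is null for this product. Fubini's theorem gives transversality for almost every $U$. □

We finish with necessary and sufficient conditions. Put $\Omega_+=\Omega\cap\{f+g>0\}$. Call a class of sequences of densities converging to $\lambda$ *stable* if $S(\lambda_n)\to S(\lambda)$ for all its members.

**Theorem 4.2**

(i) *Let $d=2$, and let $W\subset X\times\mathbb S^1$ be a Borel set invariant under $\xi\mapsto-\xi$. The class of boundedly convergent sequences whose defect measures are concentrated on $W$ is stable if and only if*
$$(x,e(x)^\perp)\notin W\quad\text{for almost every }x\in\Omega_+.$$

(ii) *Let $d\ge2$. Consider the class of all sequences $(f^\sharp(x,nx),c_ng^\sharp(x,nx))$, where $f^\sharp,g^\sharp\ge0$ are bounded, measurable in $x$, continuous and $\mathbb Z^d$-periodic in the second variable, with means $f,g$. This class is stable if and only if*
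$$k\cdot e(x)\ne0\quad\text{for every }k\in\mathbb Z^d\setminus\{0\}\text{ and almost every }x\in\Omega_+.$$

*In both cases, stability is also equivalent to convergence of the ray-monotone plans to the ray-monotone plan for every member of the class.*

*Proof* Nonnegative functions that converge weakly\* to zero converge in $L^2$. The defect measures are therefore carried by $\{f+g>0\}$. Their $x$-marginals are absolutely continuous. In (ii), approximation by trigonometric polynomials shows that they are concentrated on the directions $k/|k|$. In each case the stated condition thus implies transversality, and Theorems 3.7 and 3.8 apply.

If the condition fails in (i), apply Example 3.9 inside the set where $(x,e^\perp)\in W$. If it fails in (ii), apply that example with $\zeta(x)=k\cdot x$, inside the set where $k\cdot e=0$. The resulting sequence belongs to the class, and both kinds of convergence fail. □

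## 5 Conclusions

For Monge's problem with bounded densities on a ball, the lower semicontinuity of the ties assumed in [3, 4] holds along every transversally convergent sequence. This gives well-posedness under many perturbations that converge only weakly, and exact criteria for the planar and periodic classes of Theorem 4.2. The converse results concern classes of perturbations; transversality is not claimed to be necessary for an individual sequence. We have not treated unbounded limiting densities or non-Euclidean costs, and the proof gives no rate of convergence.
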